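# On the sample size of the Lempel–Ziv test for random number generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every randomness test built on a universal code has the optimal p-value exponent $D=1-h$, where $h$ is the entropy of the generator. We ask how many digits the Lempel–Ziv (LZ78) test needs when $D$ is small, and find its limiting power function for sources with exponentially fading memory. With exact p-values, the sample size has order $1/(D^2\log(1/D))$, and the optimal exponent appears only for samples exponentially long in $1/D$. If the code reads bytes, the power is not monotone in the sample size: quadrupling the sample can lower it from $0.99$ to less than $0.5$.

**keywords:** randomness testing, Lempel–Ziv code, p-value, power, decimation, digital search tree.

## I. Introduction

A random number generator can be tested by trying to compress its output [2]. Ryabko [1] proved that this method is asymptotically optimal. For any universal code and any stationary ergodic source of entropy $h$, the p-value of $n$ digits is $2^{-nD+o(n)}$, where $D=1-h$, just as for the Neyman–Pearson test. He illustrates the exponent in two ways. It suggests that about $\log(1/\alpha)/D$ digits are needed at significance level $\alpha$. Also, for a coin with probabilities $0.501$ and $0.499$, it is halved by *decimation*, that is, by discarding every second digit.

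That theorem fixes the source and lets $n$ grow. We ask what happens at the sample sizes where a small defect first becomes visible. How many digits does a standard universal code need, and is it always harmful to discard some of them?

We answer both questions for the LZ78 code [3], for a class of sources that includes the Markov chains of any fixed order near the fair coin. For the code that reads single digits, the power is asymptotically
$$\Phi\big(\kappa D\sqrt{n\log n}-z_\alpha\big),\qquad 1.938<\kappa<1.940,$$
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. For the code that reads bytes, $\kappa$ is replaced by a strongly oscillating function of $n$. As a result, discarding three quarters of the sample can multiply the logarithm of the p-value by more than four.

A Lempel–Ziv test was part of the original NIST suite [4], and its calibration under the null hypothesis is studied in [5], [6]. For a fixed memoryless source, the variance, normal limit and deviations of the statistic are studied in [7]–[11]. The difficulties caused by memory are discussed in [12], and the redundancy of the code is found in [13], [14]. These results do not give the power function, which requires a source that approaches the fair coin as $n$ grows. In [15], tests based on universal codes are separated by means of nonstationary sequences. A quadratic loss similar to ours occurs for coincidence tests on large alphabets [16]. We have found no earlier determination of the power function of the Lempel–Ziv test, or of its failure to be monotone.

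The proof uses the continuous-time tree of Aldous and Shields [7] and a martingale for the path length, a device used by Régnier [17] for binary search trees. Its main step is to compute the drift that the fair-coin martingale acquires under a defective source.

Section II gives the definitions. Section III describes the power and the p-value, and Section IV treats decimation. All proofs are in the appendix.

## II. Definitions

### 1) The sources

We write $\log$ for $\log_2$ and $\mu$ for the fair coin, which is the null hypothesis. For a stationary binary source $\nu$, put $D=1-h(\nu)$. Let $p(\omega)$ be the probability that the next digit is 1, given the infinite past $\omega$.

Fix $K\ge1$. The class $\mathcal C_K$ consists of the sources for which some version of $p$ satisfies
$$|p(\omega)-p(\omega')|\le K\sqrt D\,e^{-j/K}\tag{1}$$
whenever $\omega$ and $\omega'$ end in the same $j\ge0$ digits. Every coin belongs to $\mathcal C_K$. A Markov chain of order $r$ with transition probabilities in $[1/4,3/4]$ belongs to it for $K=2^{r+2}$. This follows from Pinsker's inequality, since each context has probability at least $4^{-r}$.

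### 2) The Lempel–Ziv test

Fix $s\ge1$ and put $b=2^s$. The sample $x=x_1\dots x_n$, with $n$ a multiple of $s$, is read as a word over the alphabet $\{0,1\}^s$. It is cut into phrases $w_1,w_2,\dots$. The phrase $w_{k+1}$ is the shortest prefix of the unread part that is not in the dictionary
$$\mathcal T_k=\{\text{empty word},w_1,\dots,w_k\}.$$
Let $W(x)$ be the number of phrases, including a final incomplete one. The LZ78 code $\phi$ has length $|\phi(x)|=\sum_{k\le W(x)}\lceil\log bk\rceil$. The statistic $\tau_\phi=n-|\phi|$ of [1] therefore has p-value
$$\pi_{LZ}(x)=\mu\{x'\in\{0,1\}^n:W(x')\le W(x)\}.$$

The *Lempel–Ziv test* rejects when $\pi_{LZ}\le\alpha$. Kraft's inequality gives $\pi_{LZ}\le2^{-\tau_\phi}$, so this test is at least as powerful as the rule $T_\phi$ of [1], which rejects when $\tau_\phi\ge\log(1/\alpha)$. The Neyman–Pearson p-value is $\pi_{NP}(x)=\mu\{x':\nu(x')\ge\nu(x)\}$.

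### 3) The signal-to-noise ratio

Let $\zeta_0,\zeta_1,\dots$ be independent exponential variables of mean 1, and let $S=\sum_{i\ge0}b^{-i}\zeta_i$. Let $G$ be the sum over $d\ge0$ of the densities of $\zeta_0+b\zeta_1+\dots+b^d\zeta_d$. For real $m>0$ define
$$M(m)=m^2\sum_{d\in\mathbb Z}b^{-d}e^{-mb^{-d}},\qquad V(m)=\int_0^m\operatorname{Var}\Big(\sum_{d\in\mathbb Z}\mathbf 1\{b^dS\le t\}\,G\big((m-t)b^{-d}\big)\Big)dt.\tag{2}$$
Both functions are positive and continuous, and both are multiplied by $b$ when $m$ is. Put
$$\Psi(m)=\frac{M(m)}{\sqrt{V(m)}},\qquad \Delta(n,D)=D\ln n\cdot\Psi\Big(\frac n{\log n}\Big).\tag{3}$$
Thus $\Delta(n,D)$ has order $D\sqrt{n\log n}$.

## III. Asymptotic behaviour of the power and the p-value

In this section $n\to\infty$, the source $\nu\in\mathcal C_K$ may depend on $n$, and $D\to0$. Probabilities refer to $\nu$.

**Theorem 1.** *For every $\alpha\in(0,1)$,*
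$$\nu\{\pi_{LZ}\le\alpha\}=\Phi\big(\Delta(n,D)-z_\alpha\big)+o(1).$$
*For $s=1$,*
$$\Delta(n,D)=\kappa_nD\sqrt{n\log n},\qquad1.938<\kappa_n<1.940.\tag{4}$$

So the limiting power depends on the source only through its entropy. For every $s$, a prescribed power in $(\alpha,1)$ is reached at a sample size of order $1/(D^2\log(1/D))$. The Neyman–Pearson test needs only $O(1/D)$ digits.

The next theorem describes longer samples.

**Theorem 2.** *If $nD\to\infty$, then $-\log\pi_{NP}=(1+o_P(1))nD$. If moreover $\Delta(n,D)\to\infty$, the following hold.*

1. *If $D\log n\to0$, then $-\ln\pi_{LZ}=(1+o_P(1))\,\Delta(n,D)^2/2$.*
2. *If $D\log n$ stays between two positive constants, then so does $-\log\pi_{LZ}/(nD)$, with probability tending to 1.*
3. *If $D\log n\to\infty$, then $-\log\pi_{LZ}=(1+o_P(1))nD$.*

*The power of $T_\phi$ tends to 0 in case 1 and to 1 in case 3.*

In all three cases $-\log\pi_{LZ}$ has order $nD\min(1,D\log n)$. We do not determine the constant in case 2. The last assertion is what the redundancy estimates [13], [14] suggest. It shows that using the exact p-value instead of Kraft's bound reduces the sample size from exponential to polynomial in $1/D$.

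For the coin with probabilities $0.501$ and $0.499$ we have $D\approx2.9\cdot10^{-6}$. At level $0.01$, the asymptotic formula (4) gives power $1/2$ at about $5\cdot10^9$ digits. Counting zeros achieves the same power with about $1.4\cdot10^6$ digits.

## IV. Decimation can increase the power

**Theorem 3.** *Let $s\ge8$, $n_j=2sj\,b^j$ and $n_j'=(s/2)\,n_j$. The ratio $\Delta(n_j',D)/\Delta(n_j,D)$ does not depend on $D>0$, and*
$$\lim_{j\to\infty}\frac{\Delta(n_j',D)}{\Delta(n_j,D)}=\frac{\Psi(s)}{\Psi(2)}<s\,2^{-s/2}.$$

Informally, after $2b^j$ phrases a fraction of about $e^{-2}$ of the words of length $j$ is missing from the dictionary, and this fraction is sensitive to the defect. After $sb^j$ phrases that level is nearly full and the next is nearly empty, so neither is very informative.

Consider bytes, so that $s=8$ and $n_j'=4n_j$. The limit in Theorem 3 is then less than $1/2$. Take $\alpha=0.01$ and any sources $\nu_j\in\mathcal C_K$ with $\Delta(n_j,D_j)=2z_\alpha$. By Theorem 1, **the power on $n_j$ digits tends to $0.99$, while the power on $4n_j$ digits of the same source tends to a limit below $0.5$.** For sufficiently large $s$, the power can fall from arbitrarily near 1 to arbitrarily near $\alpha$.

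The effect does not require a finely tuned source. Take any biased coins in the range of case 1 of Theorem 2, and keep every fourth digit of a sample of length $4n_j$. The result is a sample of length $n_j$ from the same coin. The exponent of [1] suggests that $-\log\pi_{LZ}$ should be divided by four. By Theorems 2 and 3, it is multiplied by more than four, with probability tending to 1.

## V. Appendix

Positive constants $C,c$ and implied constants may depend on $s$, $K$ and the bounds assumed in each statement. We write "whp" for "with probability tending to 1". Put $\rho(v)=\nu(v)/\mu(v)$, and let $\rho_l$ be the value of $\rho$ at a uniformly random word of $l$ digits.

### 1) Estimates for the source

**Lemma 1.** *Let $\nu\in\mathcal C_K$ and $D\to0$.*

*(a) For all binary words $u,v$, we have $\nu(1|u)=1/2+O(\sqrt D)$ and $\nu(v|u)=\nu(v)e^{O(\sqrt D)}$. If $u,u'$ end in the same $j$ digits, then $\nu(v|u)=\nu(v|u')\exp O(\sqrt De^{-j/K})$.*

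*(b) We have $\mathsf E\rho_l^4\le e^{CDl}$. If $Dl=O(1)$, then $\mathsf E(\rho_l-1)^4=O(D^2l^2)$ and*
$$Dl\ln2-O(D)\le\mathsf E(\rho_l-1)^2=2Dl\ln2+O\big(D+(Dl)^{3/2}\big).$$

*(c) If $nD\to\infty$, then $\log\rho(x_1\dots x_n)=(1+o_P(1))nD$ under $\nu$.*

*Proof.* (a) Let $h_2$ be the binary entropy function. Since $D=\mathsf E(1-h_2(p))$, some past has $|p-1/2|\le\sqrt D$. By (1), every past has $p=1/2+O(\sqrt D)$. Multiply the conditional probabilities of the digits of $v$, sum the geometric bounds (1), and average over pasts.

(b) We have $\rho_{i+1}=\rho_i(1\pm\eta_i)$, with a fair sign and a predictable $\eta_i=O(\sqrt D)$. This gives the first moment bound, and Burkholder's inequality [19] gives the second.

On $l$ digits, the mean divergence of $\nu(\cdot|\omega)$ from $\mu$ is $Dl\ln2$ nats. Its divergence from $\nu$ is $O(D)$ by (a). Subtracting gives $\mathsf E\rho_l\ln\rho_l=Dl\ln2+O(D)$. Finally, $t\ln t-t+1$ is at most $(t-1)^2$ and equals $(t-1)^2/2+O(|t-1|^3)$.

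(c) Put $q_i=1-h_2(\nu(1|x_1\dots x_{i-1}))=O(D)$. Then $\log\rho-\sum q_i$ is a martingale of variance $O(nD)$, and $\sum\mathsf Eq_i=nD+O(D)$. By (a), $q_{i+j}$ is within $O(De^{-j/K})$ of a function of the preceding $j$ digits, and hence
$$\operatorname{Cov}(q_i,q_{i+j})=O\big(D^2(\sqrt D+e^{-j/K})\big).$$
Chebyshev's inequality completes the proof. ∎

### 2) An identity for the phrase lengths

We now parse an infinite sequence and measure word lengths in letters. Put $L_m=|w_1|+\dots+|w_m|$ and $\ell_m=\mathsf E_\mu L_m$.

Let $F$ and $f$ be the distribution function and density of $S$, and put $Q=\prod_{i\ge1}(1-b^{-i})^{-1}$. We have $S=\zeta_0+S'/b$, where $S'$ is a copy of $S$ and $\mathsf Ee^{S'/b}=Q$. Hence
$$f(y)=F(by)-F(y),\qquad e^{-y}\le1-F(y)\le Qe^{-y}.\tag{5}$$
In particular, $f$ is Lipschitz and $0<f(y)\le Qe^{-y}$ for $y>0$.

To *insert* an infinite string into a prefix-closed set is to add its shortest prefix that is not in the set. Under $\mu$, the dictionaries have the law of the trees obtained by inserting independent uniform strings. Deleting one string from an insertion list removes exactly one word from the final tree. Indeed, if two nested trees differ by one word, they still do so after the same string is inserted into both.

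Starting from the empty set, let $\delta_j$ be the mean length of the word added by the $(j+1)$st uniform string. Put $\gamma_j=\delta_{j+1}-\delta_j$. Splitting at the root gives
$$\delta_{j+1}=1+\mathsf E\,\delta_{\mathrm{Bin}(j,1/b)}.$$
Also, $\delta_j$ is the mean of $\sum b^{-|u|}$ over the tree of $j$ strings. Therefore $\gamma_j$ is the mean of $b^{-|u|}$ for the $(j+1)$st word added. It follows that $\gamma_j$ is nonincreasing, $\gamma_0=1$, and $0<\gamma_j\le1/b$ for $j\ge1$.

If strings arrive at Poisson rate 1, a given word of length $d$ is added at a time distributed as $\zeta_0+\dots+b^d\zeta_d$. Thus
$$\mathsf E\,\delta_{\mathrm{Poi}(y)}=\sum_{d\ge0}\mathsf P(\zeta_0+\dots+b^d\zeta_d\le y),$$
which is $\log_by+O(1)$ for $y\ge1$. Differentiating the identity gives $G(y)=\mathsf E\gamma_{\mathrm{Poi}(y)}$. The $d$th density is at most $Qb^{-d}e^{-yb^{-d}}$, so
$$e^{-y}\le G(y)\le\min(1,\ e^{-y}+1/b,\ C/y).\tag{6}$$
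Monotonicity gives $\gamma_j\le2G(j)\le C/(j+1)$. Hence $\delta_j=\log_bj+O(1)$, and
$$\ell_m=\delta_1+\dots+\delta_m\sim m\log_bm,\qquad\ell_{m+1}-\ell_m=O(\log m).\tag{7}$$

Fix $m$. For $0\le k<m$ and $d\ge0$, put $g_{k,d}=\mathsf E\gamma_{\mathrm{Bin}(m-k-1,\,b^{-d})}$. The bound on $\gamma_j$ and the Poisson approximation in total variation give
$$0<g_{k,d}\le\min\Big(1,\frac{Cb^d}{m-k}\Big),\qquad g_{k,d}=G\big((m-k)b^{-d}\big)+O(b^{-d}).\tag{8}$$
Let $\mathcal F_k=\sigma(w_1,\dots,w_k)$ and $\xi_k=\sum_{0\le d<|w_{k+1}|}g_{k,d}$.

**Lemma 2.** *For every infinite sequence, $L_m-\ell_m=\sum_{k<m}\big(\xi_k-\mathsf E_\mu[\xi_k|\mathcal F_k]\big)$.*

*Proof.* Condition on $\mathcal F_k$ and let $v$ be a word that can be added next. If $j$ of the remaining strings begin with $v$, their phrases have mean total length $j|v|+\delta_0+\dots+\delta_{j-1}$. One more such string increases this by $|v|+\delta_j$. Hence $\mathsf E_\mu[L_m|\mathcal F_{k+1}]$ is an $\mathcal F_k$-measurable term plus $\chi(|w_{k+1}|)$, where
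$$\chi(d)=d+\mathsf E\,\delta_{\mathrm{Bin}(m-k-1,\,b^{-d})}.$$
The recursion for $\delta_j$ gives $\chi(d+1)-\chi(d)=g_{k,d}$. So the summands in the lemma are the increments of the martingale $\mathsf E_\mu[L_m|\mathcal F_k]$. The identity holds everywhere because it concerns a finite prefix, and every prefix has positive $\mu$-probability. ∎

Let $\mathcal T_{k,d}$ be the set of words of length $d$ in $\mathcal T_k$. Put $\nu_k=\nu(\cdot|w_1\dots w_k)$ and
$$P_{k,d}=\nu_k(\mathcal T_{k,d})=\nu(|w_{k+1}|>d\mid\mathcal F_k).$$
Lemma 2 gives $L_m-\ell_m=Z+Y$, where
$$Z=\sum_k\big(\xi_k-\mathsf E_\nu[\xi_k|\mathcal F_k]\big),\qquad Y=\sum_{k,d}g_{k,d}\big(P_{k,d}-\mu(\mathcal T_{k,d})\big).\tag{9}$$

### 3) The variance and the drift

In Lemmas 3–5 we assume that $m\to\infty$ and that $\theta=D\ln m$ is bounded. Put
$$\Theta=\theta+m^{-1/2},\qquad\epsilon=\sqrt{\Theta/\ln m},\qquad y=kb^{-d},\qquad v_k=\operatorname{Var}_\nu(\xi_k|\mathcal F_k).$$
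Then $\sqrt D\le\epsilon\to0$, $\epsilon\sqrt\Theta=o(\Theta)$ and $\sqrt\Theta\le m^{1/4}\Theta$. The *$R$-window* is the set of pairs $(k,d)$ with $1/R\le k/m\le1-1/R$ and $R^{-2}\le b^d/m\le R^2$.

**Lemma 3.** *Both $\sum v_k$ and $\sum\mathsf E_\nu[\xi_k^4|\mathcal F_k]$ are at most $Cm$. For every $\eta>0$ there are $R,\eta'>0$ such that, for large $m$,*
$$|P_{k,d}-F(y)|\le\eta'\text{ throughout the $R$-window}\quad\Longrightarrow\quad\Big|\sum v_k-V(m)\Big|\le\eta m.\tag{10}$$

*Proof.* We have $\mu(\mathcal T_{k,d})\le mb^{-d}$. Cauchy–Schwarz and Lemma 1 give $P_{k,d}\le Ce^{CDd}(mb^{-d})^{1/2}$. Since $\theta$ is bounded,
$$P_{k,d}\le C\min\big(1,(mb^{-d})^{1/3}\big).\tag{11}$$
Put
$$e_{k,d}=\min\Big(1,\frac{b^d}{m-k}\Big)\min\big(1,(mb^{-d})^{1/12}\big).$$
By (8) and (11), the term $g_{k,d}\mathbf 1\{|w_{k+1}|>d\}$ has conditional $L^4$ norm at most $Ce_{k,d}$. Moreover, $\sum_de_{k,d}\le C(1+\ln\frac m{m-k})$. This proves the first assertion.

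If the inner sum is restricted to pairs outside the $R$-window, then $m^{-1}\sum_k(\sum_de_{k,d})^2$ is arbitrarily small for large $R$ and $m$. By (5) and (6), the same bounds apply to the integral in (2). We may therefore restrict both $\sum v_k$ and $V(m)$ to a window, with error at most $\eta m/2$. The restricted $v_k$ is
$$\sum_{d,d'}g_{k,d}\,g_{k,d'}\big(P_{k,\max(d,d')}-P_{k,d}P_{k,d'}\big),$$
with a bounded number of terms. Replacing $P$ by $F$ and $g$ by $G$, and summing over $k$, gives a Riemann sum for the restricted integral. ∎

Call $(k,d)$ *regular* if $k>m^{0.7}$ and $m^{0.7}<b^d\le m^3$. Put
$$B_{k,d}=\mathsf E\big[(\rho_{sd}-1)\big(F(y\rho_{sd})-F(y)\big)\big].$$
By (5), for all $t>0$,
$$|F(yt)-F(y)|\le C\min(1,y)\,|t-1|.\tag{12}$$
Thus $0\le g_{k,d}B_{k,d}\le C\theta e_{k,d}$ for regular pairs.

**Lemma 4.** *We have $Y=\sum_{\rm regular}g_{k,d}B_{k,d}+o_P(m\Theta)$. If $\theta\to0$, then $P_{k,d}=F(y)+o_P(1)$ uniformly in each fixed window.*

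*Proof.* *Step 1: pairs that are not regular.* By (11), pairs with $b^d>m^3$ contribute $O(m^{1/3})$ to $Y$. For all other pairs, Lemma 1 gives $|P_{k,d}-\mu(\mathcal T_{k,d})|\le C\sqrt\Theta$. By (8), the remaining nonregular pairs have total weight $O(m^{0.7}\ln m)$. Both contributions are $o(m\Theta)$.

*Step 2: comparison with independent strings.* Give each nonempty word $v$ an independent exponential variable $\zeta_v$ of mean 1. While the dictionary is $\mathcal T_k$, each word $v$ that can be added runs a clock at speed $\nu_k(v)$. It is added when its clock reaches $\zeta_v$. By lack of memory, this produces the phrases of $\nu$ at the times of a Poisson process of rate 1.

Use the same variables with the constant speeds $\nu(v)$, and let $\mathcal R_j$ be the tree after $j$ additions. It has the law of the tree obtained by inserting $j$ independent $\nu$-strings below the root. A word $u$ enters it at time $t_u=\sum_v\zeta_v/\nu(v)$, summed over the nonempty prefixes of $u$. By Lemma 1(a), $u$ enters the dictionary at time $t_ue^{O(\epsilon)}$.

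In both processes, the $j$th addition occurs in $[j(1-\epsilon),j(1+\epsilon)]$ for all $j\ge m^{0.7}/2$, except with probability $O(e^{-m^{0.1}})$. Hence, for $k^\pm=\lfloor k(1\pm C\epsilon)\rfloor$, whp
$$\mathcal R_{k^-}\subset\mathcal T_k\subset\mathcal R_{k^+}\qquad(m^{0.7}<k<m).\tag{13}$$

*Step 3: the probability of one word.* Let $(k,d)$ be regular and $|u|=d$. Then $\nu(u)t_u$ has the law of $\sum_ir_i\zeta_i$, where $r_i=b^{-i}e^{O(i\epsilon)}$ for $i<d$ and $r_i=0$ otherwise. In particular, $r_0=1$ and $\sum|r_i-b^{-i}|=O(\epsilon)$.

Integrate first over $\zeta_0$, whose density is at most 1. The distribution function of this sum at $z$ then differs from $F(z)$ by at most
$$\sum_{i\ge1}|r_i-b^{-i}|\,\mathsf E[\zeta_i;\ \zeta_1\le2bz]=O(\epsilon\min(1,z)).$$
Together with (12), this gives
$$\mathsf P(u\in\mathcal R_{k^\pm})=F(y\rho(u))+O\big(\epsilon(1+\rho(u))\min(1,y)+e^{-m^{0.1}}\big).\tag{14}$$

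*Step 4: concentration for all contexts.* For a word $\omega$ of $\lceil\ln^2m\rceil$ digits and $|u|=d$, put $a(u)=\nu(u|\omega)-b^{-d}$. By Lemma 1(a),
$$|a(u)|\le b^{-d}\big(|\rho(u)-1|+C\epsilon\rho(u)\big),\qquad\max|a|\le b^{-d}(e^{Cd\sqrt D}-1)\le b^{-d}\sqrt\Theta\,m^{o(1)}.$$
Consider the sum of the positive part of $a$, or of its negative part, over level $d$ of $\mathcal R_{k^\pm}$. Replacing one inserted string changes such a sum by at most $\max|a|$. By McDiarmid's inequality [20], the sum is within $\sqrt m\ln^2m\cdot\max|a|$ of its mean, except with probability $2e^{-\ln^4m}$. Whp this holds for all $\omega$ and all regular pairs at once. Using (13), (14) and Lemma 1(b), we obtain
$$\sum_{u\in\mathcal T_{k,d}}a(u)=\sum_{|u|=d}a(u)F(y\rho(u))+O\Big(\epsilon\sqrt\Theta\min(1,y)+b^{-d}m^{1/2+o(1)}\sqrt\Theta\Big).\tag{15}$$

Now take for $\omega$ the last digits of $w_1\dots w_k$. By Lemma 1(a), the left side is $P_{k,d}-\mu(\mathcal T_{k,d})$, up to an error smaller than every power of $1/m$.

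On the right we may subtract $F(y)$ from $F(y\rho(u))$, because $\sum a(u)=0$. We may then replace $a(u)$ by $\nu(u)-b^{-d}$. By (12) this costs $O(\epsilon\sqrt\Theta\min(1,y))$, and the resulting sum is $B_{k,d}$.

Over regular pairs, $\sum g_{k,d}\min(1,y)=O(m)$ and $\sum g_{k,d}b^{-d}=O(\ln^2m)$. The total error is therefore $o(m\Theta)$.

Finally, the same concentration argument with the constant weights $b^{-d}$ gives $\mu(\mathcal T_{k,d})=\mathsf EF(y\rho_{sd})+o_P(1)$ uniformly in a window. Step 1 and (12) now give the second assertion. ∎

**Lemma 5.** *(a) If $\theta\to0$, then $Z/\sqrt{V(m)}$ is asymptotically standard normal, $\mathsf EZ^2\sim V(m)$, and $Y=\theta M(m)+o_P(m\theta+\sqrt m)$.*

*(b) If $\theta$ is bounded away from 0, then $L_m-\ell_m\ge cm$ whp.*

*Proof.* (a) Lemmas 3 and 4 give $\sum v_k/V(m)\to1$, boundedly and in probability. The fourth moments give Lyapunov's condition. The claims about $Z$ follow from the martingale central limit theorem [19, Corollary 3.1] and bounded convergence.

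In a fixed window, $sd\ln2=\ln m+O(1)$. Taylor's formula and Lemma 1(b) give $B_{k,d}=2\theta\,yf(y)+o(\theta)$ there. Outside the window we use the bound $C\theta e_{k,d}$. Thus $Y=2\theta I(m)+o_P(m\Theta)$, where
$$I(m)=\sum_{d\in\mathbb Z}\int_0^m tb^{-d}f(tb^{-d})\,G\big((m-t)b^{-d}\big)\,dt.$$

We evaluate $I$ by the Laplace transform. For $\lambda>0$ put
$$\Lambda_d=\prod_{i\le d}(1+b^i\lambda)^{-1},\qquad u_i=\frac{b^i}{1+b^i\lambda}.$$
The transform of $b^{-d}f(tb^{-d})$ is $\Lambda_d$, so that of $tb^{-d}f(tb^{-d})$ is $\Lambda_d\sum_{i\le d}u_i$. By the definition of $G$, the transform of $G(tb^{-d})$ is $u_d\sum_{j\ge d}\Lambda_j/\Lambda_d$. All terms are positive, so the transform of $I$ is
$$\sum_j\Lambda_j\sum_{i\le d\le j}u_iu_d=\frac12\sum_j\Lambda_j''.$$
Hence $2I(m)=m^2\sum_jb^{-j}f(mb^{-j})$.

Partial fractions give $f(y)=\sum_{i\ge0}c_ib^ie^{-b^iy}$, with $c_i=\prod_{r\ge0,\,r\ne i}(1-b^{i-r})^{-1}$. Here $\sum|c_i|<\infty$ and $\sum c_i=1$. Substituting and shifting the index $j$ yields $2I(m)=M(m)$.

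(b) In a large fixed window, Lemma 1(b) and the Paley–Zygmund inequality give $\mathsf P(|\rho_{sd}-1|\ge c)\ge c$. Since $F$ is strictly increasing and $G>0$, the terms $g_{k,d}B_{k,d}$ are bounded below there by a positive constant. All other terms are nonnegative. So $Y\ge cm$ whp, while $\mathsf EZ^2=O(m)$. ∎

### 4) The tail under the null hypothesis

**Lemma 6.** *If $z/\sqrt m\to\infty$ and $z/m\to0$, then*
$$-\ln\mu\{L_m-\ell_m\ge z\}\sim\frac{z^2}{2V(m)}.$$
*If $z\ge cm$, this probability is at most $e^{-c'm}$ for some $c'>0$.*

*Proof.* Take $\nu=\mu$, so that $L_m-\ell_m=Z$. By (8),
$$0\le\xi_k\le C+\big(|w_{k+1}|-\log_b(m-k)\big)^+.$$
Since $P_{k,d}\le mb^{-d}$, we get $\mathsf E[2^{\xi_k/2}|\mathcal F_k]\le C\sqrt{m/(m-k)}$. For $|\lambda|$ below a fixed constant, a bound of the same form holds for the third derivative of $\ln\mathsf E[e^{\lambda\xi_k}|\mathcal F_k]$. These bounds sum to $O(m)$. The exponential martingale therefore gives
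$$\mathsf E\exp\Big(\lambda Z-\frac{\lambda^2}2\sum v_k\Big)=e^{O(|\lambda|^3m)}.\tag{16}$$
As $\sum v_k\le Cm$, we have $\mathsf Ee^{\lambda Z}\le e^{C\lambda^2m}$. This proves the second assertion.

In a fixed window, replacing one inserted string changes $P_{k,d}$ by $O(1/m)$. McDiarmid's inequality, Lemma 4 and (10) show that $|\sum v_k-V(m)|\le\eta m$ outside an event of probability $e^{-c(\eta)m}$. If $\lambda\to0$, Cauchy–Schwarz shows that this event contributes negligibly to (16) and to $\mathsf Ee^{\lambda Z}$. Thus
$$\ln\mathsf Ee^{\lambda Z}\sim\lambda^2V(m)/2\qquad(\lambda\to0,\ \lambda^2m\to\infty).$$
Apply the Gärtner–Ellis theorem [21] to $Z/z$ with speed $z^2/V(m)$. ∎

### 5) Proofs of the theorems

Put $m_0=n/\log n$ and $\pi_m=\mu\{L_m\ge n/s\}$. Then $\pi_m$ is nondecreasing in $m$, and
$$W\le m\iff L_m\ge n/s,\qquad\pi_{LZ}=\pi_W.\tag{17}$$
For $z=O(m_0)$, let $m(z)$ be the largest $m$ with $\ell_m\le n/s-z$. By (7), $m(z)\sim m_0$ and $n/s-\ell_{m(z)}=z+O(\log n)$. By continuity and homogeneity, $M(m(z))\sim M(m_0)$ and $V(m(z))\sim V(m_0)$. Write $\sigma=\sqrt{V(m_0)}$ and $\Delta=\Delta(n,D)$.

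*Proof of Theorem 1.* By passing to subsequences, assume that $\Delta$ converges or tends to infinity. In the latter case Theorem 2, proved independently below, shows that the power tends to 1.

In the former case $\theta=O(m_0^{-1/2})$. For fixed real $t$, Lemma 5(a), applied to $\mu$ and to $\nu$, gives
$$\pi_{m(t\sigma)}=\Phi(-t)+o(1),\qquad\nu\{W\le m(t\sigma)\}=\Phi(\Delta-t)+o(1).$$
If $t'<z_\alpha<t''$, then for large $n$,
$$\{W\le m(t''\sigma)\}\subset\{\pi_{LZ}\le\alpha\}\subset\{W\le m(t'\sigma)\}.$$
Letting $t'$ and $t''$ tend to $z_\alpha$ proves the formula for the power.

Let $s=1$. Under $\mu$, $L_m$ is the path length of a symmetric digital search tree with $m+1$ nodes. By [8] and [9, Theorem 2.1 and the estimates following it], its variance is
$$m\big(0.2660036\ldots+\varpi(\log m)+o(1)\big),\qquad|\varpi|\le1.9\cdot10^{-5}.$$
Lemma 5(a) and homogeneity give $|V(m)/m-0.266|<3\cdot10^{-5}$ for all $m>0$. As a function of $\log m$, the ratio $M(m)\ln2/m$ has mean 1 and Fourier coefficients of modulus $|\Gamma(1+2\pi ik/\ln2)|$. It is therefore within $10^{-5}$ of 1. Substitution in (3) gives (4). ∎

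*Proof of Theorem 2.* We first use Bahadur's argument [18]. Any p-value $\pi$ satisfies
$$\nu\{\pi\le2^{-(1+2\eta)nD},\ \rho\le2^{(1+\eta)nD}\}\le2^{-\eta nD}.$$
By Lemma 1(c), $-\log\pi\le(1+o_P(1))nD$. Markov's inequality gives $\pi_{NP}\le1/\rho$, which proves the claim about $\pi_{NP}$.

*Case 1.* Put $z_\pm=(1\pm\eta)\Delta\sigma$. By Lemma 5(a) and (17), whp $m(z_+)<W\le m(z_-)$. Lemma 6 gives $-\ln\pi_{m(z_\pm)}\sim(1\pm\eta)^2\Delta^2/2$. Let $\eta\to0$.

*Case 2.* By Lemma 5(b), whp $W\le m(cm_0)$ for a small $c>0$. Lemma 6 then gives $\pi_{LZ}\le e^{-c'm_0}$, and $m_0$ has order $nD$. The opposite bound was proved above.

*Case 3.* We use a redundancy estimate of the kind found in [14]. The words with $\nu(w)\ge t$ form a tree. The words that can be added to it are more numerous than its members, form a prefix-free set, and have probability at least $t/(2b)$ each. So the tree has at most $2b/t$ words. The complete phrases are distinct, and hence
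$$\nu(x)\le\prod_{k<W}2\nu(w_k)\le\frac{(4b)^W}{(W-1)!}.$$
Distinctness also gives $W=O(m_0)$. Since $|\phi|=\log W!+O(W)$,
$$-\log\pi_{LZ}\ge\tau_\phi\ge\log\rho(x)-O(m_0)=(1+o_P(1))nD.$$
This proves case 3, including the claim about $T_\phi$.

It remains to consider $T_\phi$ in case 1. Under $\mu$, the conditional entropy of $w_k$ is $s\,\mathsf E|w_k|$, and $w_k$ has $(b-1)k+1$ possible values given the earlier phrases. Therefore $\sum_{k\le m}\log bk\ge s\ell_m+cm$ for large $m$. For each $\eta>0$, whp $W>m(\eta m_0)$, and then
$$|\phi|\ge n+(c-s\eta-o(1))m_0.$$
For small $\eta$ this exceeds $n$, so $T_\phi$ accepts. ∎

*Proof of Theorem 3.* We have $n_j/\log n_j\sim2b^j$, $n_j'/\log n_j'\sim sb^j$ and $\Psi(bm)=\sqrt b\,\Psi(m)$. This identifies the limit. We prove that
$$\Psi(s)<1.77\,s/\sqrt b,\qquad\Psi(2)>1.77.$$
Here $b\ge256$ and $Q<1.004$. Let $U_d(t)$ be the $d$th summand inside the variance in (2), and write $\|U\|^2=\int_0^m\operatorname{Var}U(t)\,dt$.

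First take $m=s$. The $U_d(t)$ are nonincreasing functions of $S$, so their covariances are nonnegative and $V(s)\ge\|U_1\|^2$. From $bS=b\zeta_0+S'$ and Jensen's inequality,
$$F(t/b)\ge b^{-1}e^{-t/b}\Big(t-\frac b{b-1}\Big)^+.$$
With the lower bounds in (5) and (6), this gives
$$V(s)\ge\frac{e^{-2s/b}}{2b}\Big(s-\frac b{b-1}\Big)^2.$$
Also,
$$\frac{bM(s)}{s^2}\le e^{-s/b}+\frac1{b-1}+\sum_{i\ge0}b^{i+1}e^{-sb^i}<e^{-s/b}+0.09.$$
Hence
$$\frac{\sqrt b}s\,\Psi(s)<\sqrt2\cdot\frac8{8-256/255}\,\big(1+0.09e^{1/32}\big)<1.77.$$

Now take $m=2$ and put $U_+=\sum_{d\ge1}U_d$. We use (5), (6) and $F(y)\le y$:
$$\|U_0\|^2\le Q\int_0^2(1-e^{-t})e^{-t}\big(e^{t-2}+1/b\big)^2dt<0.082,$$
$$\|U_+\|^2\le\int_0^2\sum_{d\ge1}(2d-1)\,tb^{-d}\,dt=\frac{2(b+1)}{(b-1)^2}<0.008,$$
$$2\int_0^2\operatorname{Cov}(U_0,U_+)\,dt\le\frac{2Q}{b-1}\int_0^2te^{-t}\big(e^{t-2}+1/b\big)dt<0.0022.$$
For $i\ge1$, the substitution $y=tb^i$ gives
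$$\|U_{-i}\|^2\le2Qb^{-i}\big(e^{-2b^i}+b^{-2}\big)\le3b^{-i-2},$$
so $\sum_{i\ge1}\|U_{-i}\|<0.0005$. By the triangle inequality, $\sqrt{V(2)}<\sqrt{0.0922}+0.0005<0.3042$. Since $M(2)\ge4e^{-2}>0.5413$, we obtain $\Psi(2)>1.77$. ∎
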